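# A Sharp Approximation Threshold for the Parametric Dual of Semi-Supervised SVMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Kang, and Spanos showed that training a semi-supervised SVM amounts to maximizing a convex piecewise quadratic function $\mathcal F$ over a cube. Their algorithm looks for the maximum along rays that leave the global *minimizer* of $\mathcal F$. We ask what fraction of the climb from the minimum to the maximum can be guaranteed in polynomial time. For every fixed number $l\ge2$ of labeled samples, the answer is the positive solution $\rho\approx0.5214$ of
$$\rho=\mathbb E\min\{1,\sqrt\rho\,|g|\},\qquad g\sim N(0,1).$$
A randomized algorithm attains $\rho-\varepsilon$ for every kernel and all regularization constants, with an unregularized bias. Attaining $\rho+\varepsilon$ is NP-hard. When the number of labels is unrestricted, attaining any positive fraction is NP-hard.

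## 1 Introduction

The semi-supervised SVM (S³VM) of (Bennett and Demiriz 1999; Joachims 1999) selects a classifier together with labels for the unlabeled samples. In (Zhou, Kang, and Spanos 2017), the unknown labels are replaced by probabilities $\boldsymbol p$ and the classifier is optimized out. What remains is the maximization of a convex function $\mathcal F(\boldsymbol p)$. Their procedure, Parametric Dual Maximization (PDM), computes the global minimizer of $\mathcal F$, follows rays from it to the current level set, and tests the resulting points for an improvement. The reformulation thus gives the learning problem a lowest value as well as a highest one. It is natural to ask how far up an efficient method can be sure to get.

Measuring quality against the range of the objective is standard in continuous optimization (Vavasis 1992; Bellare and Rogaway 1995). For a positive semidefinite quadratic form on a cube, the fraction $2/\pi$ is attainable (Nesterov 1998) and optimal (Briët, Regev, and Saket 2017). That guarantee does not apply to $\mathcal F$, which can have exponentially many quadratic pieces. Semidefinite relaxations of S³VM have been studied from (De Bie and Cristianini 2006) to the exact solver of (Piccialli, Schwiddessen, and Sudoso 2023), who prove tightness for an ideal kernel.

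The closest worst-case results concern hard margins without labels. (Karnin et al. 2012) use Gaussian combinations of hyperplanes to retain part of the optimal margin on most of the points, and they rule out an approximation scheme for the margin. To our knowledge, no constant fraction of the range was known to be attainable for S³VM.

In this work we determine the optimal fraction. There are three contributions. (1) We prove a Gaussian inequality for the hinge loss, which yields a rounding scheme that retains the fraction $\rho$ in the presence of labeled losses and a bias. (2) We reduce the directions seen by the labeled samples to a short list of candidates. This gives a polynomial-time algorithm for every fixed number of labels. (3) We show that $\rho$ is optimal already for two labels, and that no positive fraction survives when labels are numerous. The matching lower bound adapts the reduction of (Guruswami et al. 2016; Briët, Regev, and Saket 2017).

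Section 2 states the problem. Section 3 derives the rounding scheme, Section 4 the algorithm, and Section 5 the lower bounds. All proofs are in the supplementary material after the references.

## 2 The Range of the Parametric Dual

We are given feature vectors $\boldsymbol x_1,\dots,\boldsymbol x_n$ through a rational Gram matrix, and rational costs $C_1,C_2>0$. The first $l$ samples have labels $y_j\in\{-1,1\}$. The other $u=n-l$ samples form the set $U$. A classifier is a pair $\theta=(\boldsymbol w,b)$, with $\boldsymbol w$ in the span of the samples, and its outputs are $h_i(\theta)=\langle\boldsymbol w,\boldsymbol x_i\rangle+b$.

With the hinge loss $V(y,h)=(1-yh)_+$, the supervised objective is
$$R(\theta)=\tfrac12\|\boldsymbol w\|^2+C_1\sum_{j\le l}V(y_j,h_j).$$
For $\boldsymbol p\in[0,1]^U$, the parametric dual of (Zhou, Kang, and Spanos 2017, Example 1) is
$$\mathcal F(\boldsymbol p)=-\min_\theta\Big\{R(\theta)+C_2\sum_{i\in U}\big[p_iV(1,h_i)+(1-p_i)V(-1,h_i)\big]\Big\}.\tag{1}$$
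Let $\mathcal F^*$ and $\mathcal F_*$ be its maximum and minimum over the cube. The optimal S³VM objective is $-\mathcal F^*$.

**Definition 1 (Height)** *The height of $\boldsymbol p$ is*
$$\operatorname{ht}(\boldsymbol p)=\frac{\mathcal F(\boldsymbol p)-\mathcal F_*}{\mathcal F^*-\mathcal F_*}\in[0,1],$$
*with $\operatorname{ht}\equiv1$ if $\mathcal F$ is constant.*

To express heights through classifiers, let $\theta_0$ minimize $R$, and put
$$R_0=R(\theta_0),\qquad \mathcal F_0=-R_0-C_2u,\qquad\psi(x)=\min\{1,|x|\}.$$

**Definition 2 (Gain)** *The gain of a classifier and the optimal gain are*
$$\operatorname{Gain}(\theta)=C_2\sum_{i\in U}\psi(h_i(\theta))-R(\theta)+R_0,\qquad\Gamma=\max_\theta\operatorname{Gain}(\theta).$$
*The labeling $\boldsymbol p(\theta)$ has $p_i=1$ if $h_i(\theta)\ge0$, and $p_i=0$ otherwise.*

**Lemma 1** *(1) $\mathcal F^*=\mathcal F_0+\Gamma$, and $\mathcal F(\boldsymbol p(\theta))\ge\mathcal F_0+\operatorname{Gain}(\theta)$ for every $\theta$.*

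*(2) $\mathcal F_*\le\mathcal F_0\le\mathcal F^*$. If $h_i(\theta_0)=0$ for all $i\in U$, then $\mathcal F_*=\mathcal F_0$.*

**Remark** For $c\in[0,1]$, a random classifier with expected gain at least $c\Gamma$ therefore gives a labeling with expected height at least $c$.

## 3 Deriving the Rounding Scheme

**A Gaussian Inequality** Let $g$ be standard normal, with density $\varphi$ and upper tail $Q$. Define
$$G(M,s)=\mathbb E\,\psi(M+sg),\qquad A(s)=G(0,s)=2s\big(\varphi(0)-\varphi(1/s)\big)+2Q(1/s).$$
The function $A$ is concave and increasing, with $A(0)=0$. Hence $A(s)/s^2$ decreases strictly from $\infty$ to $0$.

**Definition 3 (The Threshold)** *Let $t>0$ be the unique solution of $A(t)=t^2$, and let $\rho=t^2$.*

Since $A(0.72)\approx0.5204>0.72^2$ and $A(0.73)\approx0.5253<0.73^2$, we have $0.72<t<0.73$. The proofs use only these bounds.

**Lemma 2** *For all $a,M\in\mathbb R$ and $\tau\ge0$,*
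$$(1-\rho)\,G(a,t\tau)+\rho\,G(M,t\tau)\ \ge\ \rho\,\min\Big\{1,\sqrt{M^2+\tau^2}\Big\}.\tag{2}$$

**Remark** For $a=0$, equality holds both for pure noise, $(M,\tau)=(0,1)$, and in the absence of noise, $\tau=0$. The lemma says that no combination of signal and noise does worse.

**The Relaxation on a Slice** Let $\mathcal Z$ be the space of classifiers whose weight vector lies in the span of the labeled samples. It has dimension at most $l+1$ and contains $\theta_0$. Let $\mathcal W$ be the space of weight vectors orthogonal to the labeled samples. Every classifier is uniquely $z+\boldsymbol v$ with $z\in\mathcal Z$ and $\boldsymbol v\in\mathcal W$, and
$$R(z+\boldsymbol v)=R(z)+\tfrac12\|\boldsymbol v\|^2,\qquad h_i(z+\boldsymbol v)=h_i(z)+\langle\boldsymbol v,\bar{\boldsymbol x}_i\rangle,\tag{3}$$
where $\bar{\boldsymbol x}_i$ is the projection of $\boldsymbol x_i$ on $\mathcal W$.

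For fixed $z$, consider the following semidefinite program in a vector $\boldsymbol\mu\in\mathcal W$, a symmetric operator $Y$ on $\mathcal W$, and numbers $r_i\in[0,1]$:
$$\begin{aligned}\operatorname{SDP}(z)=\max\quad&C_2\sum_{i\in U}r_i-R(z)+R_0-\tfrac12\operatorname{tr}Y\\ \text{subject to}\quad&Y\succeq\boldsymbol\mu\boldsymbol\mu^T,\\&r_i^2\le h_i(z)^2+2h_i(z)\langle\boldsymbol\mu,\bar{\boldsymbol x}_i\rangle+\langle\bar{\boldsymbol x}_i,Y\bar{\boldsymbol x}_i\rangle.\end{aligned}\tag{4}$$
Given a feasible solution, draw $\boldsymbol\xi\sim N(0,Y-\boldsymbol\mu\boldsymbol\mu^T)$ and, with an independent coin, set
$$\theta=\begin{cases}z+\boldsymbol\mu+\sqrt\rho\,\boldsymbol\xi&\text{with probability }\rho,\\ \theta_0+\sqrt\rho\,\boldsymbol\xi&\text{with probability }1-\rho.\end{cases}\tag{5}$$

**Theorem 1** *If the feasible solution has value $S$, then $\mathbb E\operatorname{Gain}(\theta)\ge\rho S$. Moreover,*
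$$\max_{\boldsymbol v\in\mathcal W}\operatorname{Gain}(z+\boldsymbol v)\le\operatorname{SDP}(z)\le\Gamma/\rho.$$

**Remark** The usual way to pay for Gaussian rounding is to shrink the solution. Here a shrinkage by $\sqrt\rho$ would scale the quadratic cost by $\rho$, but might scale the added labeled hinge loss only by $\sqrt\rho$. The coin in (5) has first and second moment both equal to $\rho$, so it treats the two costs alike.

## 4 Candidate Slices and the Algorithm

**A Short List of Slices** It remains to choose $z$. Searching a few non-convex directions on a grid is an idea of (Vavasis 1992). A uniform grid gives only an additive error, however, and $\Gamma$ can be a tiny difference of two large terms. We instead refine geometrically around the three kinks of $\psi$ and optimize exactly inside each cell. Let $L$ denote the bit length of the input.

**Lemma 3** *Let $1/\eta\ge2$ be an integer. In time $(L\,\eta^{-1/\eta})^{O(l+1)}$ one can compute a list $\mathcal C\subset\mathcal Z$ such that*
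$$\max_{z\in\mathcal C,\ \boldsymbol v\in\mathcal W}\operatorname{Gain}(z+\boldsymbol v)\ge(1-28\eta)\,\Gamma.$$

**The Algorithm** Algorithm 1 combines this list with the rounding scheme.

> **Algorithm 1** Rounding with two centers
>
> 1. Train the supervised SVM $\theta_0$.
> 2. Compute the list $\mathcal C$ with $1/\eta=\lceil112/\varepsilon\rceil$.
> 3. Solve (4) for each $z\in\mathcal C$, and keep the solution of largest value.
> 4. Draw $\lceil10/\varepsilon\rceil$ independent classifiers $\theta$ by (5).
> 5. Return the labeling $\boldsymbol p(\theta)$ with the largest value of $\mathcal F$.

**Theorem 2** *Fix $l$ and $\varepsilon\in(0,\rho)$. Algorithm 1 runs in time polynomial in $L$, and with probability at least $0.99$ it returns a labeling of height at least $\rho-\varepsilon$. A number between $(\rho-\varepsilon)(\mathcal F^*-\mathcal F_*)$ and $\mathcal F^*-\mathcal F_*$ can be computed deterministically in polynomial time.*

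**Remark** The output $\boldsymbol p$ also supplies a direction for PDM. Let $\boldsymbol p_*$ minimize $\mathcal F$, and suppose the current value lies strictly between $\mathcal F_*$ and $\mathcal F(\boldsymbol p)$. The segment from $\boldsymbol p_*$ to $\boldsymbol p$ meets the current level set at a point $\boldsymbol q$. Every subgradient $\boldsymbol d$ at $\boldsymbol q$ satisfies $\langle\boldsymbol d,\boldsymbol q-\boldsymbol p_*\rangle\ge\mathcal F(\boldsymbol q)-\mathcal F_*>0$, and hence $\langle\boldsymbol d,\boldsymbol p-\boldsymbol q\rangle>0$. So the test of PDM finds an improvement along this one ray.

## 5 Matching Lower Bounds

**Two Labels** The constant of Theorem 2 is the best possible.

**Theorem 3** *Fix $l\ge2$ and $\varepsilon>0$. Given an instance with the linear kernel and $l$ labels, and a rational number $c>0$, it is NP-hard to distinguish $\mathcal F^*-\mathcal F_*\ge c$ from $\mathcal F^*-\mathcal F_*<(\rho+\varepsilon)c$. No polynomial-time algorithm guarantees height $\rho+\varepsilon$ unless $\mathrm P=\mathrm{NP}$, and no randomized one does so unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

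**Remark** The bound covers every polynomial-time version of PDM, whatever its local solver and its choice of directions. Since $\rho<2/\pi$, passing from one quadratic piece to many strictly lowers the attainable fraction.

**Many Labels** Some restriction on $l$ is necessary in Theorem 2.

**Theorem 4** *Fix $\delta>0$, and consider instances with the linear kernel and $l\le n^\delta$.*

*(1) It is NP-hard to decide whether $\mathcal F$ is non-constant, and to find a point of positive height.*

*(2) For every $\varepsilon\in(0,\frac12)$, it is NP-hard to distinguish $\mathcal F^*-\mathcal F_*\ge\frac12C_2u$ from $\mathcal F^*-\mathcal F_*\le\varepsilon C_2u$.*

**Remark** Labels add only convex terms to the objective, yet enough of them destroy every guarantee. Part (2) shows that constant factors are out of reach even when the range is large.

## 6 Conclusion

For a fixed number $l\ge2$ of labels, the polynomial-time threshold for climbing the parametric dual of S³VM is $\rho\approx0.5214$. For an unrestricted number it is zero. The guarantee is relative to the range of $\mathcal F$, and does not bound a ratio of training objectives or the test error. The exponent of our running time grows with $l$. We leave open whether height $\rho-\varepsilon$ can be reached in time $f(l,\varepsilon)L^{O(1)}$.

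## Supplementary Material

We use two facts throughout. First, $\psi$ is even, subadditive and $1$-Lipschitz. Second, a feasible rational convex quadratic program that is bounded below has an optimal solution of polynomial bit length, computable in polynomial time (Kozlov, Tarasov, and Khachiyan 1979). In particular, $\mathcal F$ can be evaluated exactly.

### A Proof of Lemma 1

We have $\min\{V(1,h),V(-1,h)\}=1-\psi(h)$. For fixed $\theta$, the expression in braces in (1) is therefore minimized by $\boldsymbol p(\theta)$, with value $-\mathcal F_0-\operatorname{Gain}(\theta)$. This proves (1).

Since $V(1,h)+V(-1,h)\ge2$, we have $\mathcal F(\frac12,\dots,\frac12)\le\mathcal F_0$. Also $\Gamma\ge\operatorname{Gain}(\theta_0)\ge0$. If all unlabeled outputs of $\theta_0$ vanish, substituting $\theta_0$ in (1) gives $\mathcal F(\boldsymbol p)\ge\mathcal F_0$ for every $\boldsymbol p$. ∎

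### B Proof of Lemma 2

We have $G(a,s)=\int_0^1\Pr(|a+sg|>y)\,dy\ge G(0,s)$, so we may take $a=0$. Since $\psi(rx)\ge\min\{1,r\}\psi(x)$ for $r\ge0$, we may assume $M^2+\tau^2=1$. By symmetry, $M\ge0$. It remains to show that
$$\Phi(M):=(1-\rho)G(0,s)+\rho G(M,s)\ge\rho\quad\text{on }[0,1],\qquad s=t\sqrt{1-M^2}.$$
At the endpoints, $\Phi(0)=A(t)=\rho$ and $\Phi(1)=\rho$.

**Case $0<M\le4/5$.** We show that $\Phi'(M)\ge0$. Let $\varphi_s$ be the density of $N(0,s^2)$. The distributional second derivative of $\psi$ is $2\delta_0-\delta_1-\delta_{-1}$, so
$$\begin{aligned}k(y):=\partial_y^2G(y,s)&=2\varphi_s(y)-\varphi_s(1+y)-\varphi_s(1-y)\\&=2\varphi_s(y)\big[1-e^{-1/(2s^2)}\cosh(y/s^2)\big].\end{aligned}$$
The heat equation gives $\partial G/\partial(s^2)=k/2$. Together with $\partial_yG(0,s)=0$, this yields
$$\Phi'(M)=\rho\Big[\int_0^Mk(y)\,dy-M\big((1-\rho)k(0)+\rho k(M)\big)\Big].$$

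In the product formula for $k$, both factors decrease on $y\ge0$, the first is positive, and $k(0)>0$. Hence $k(M)\le k(0)$. As $\rho>1/2$, it suffices to prove $T[k]\ge0$, where
$$T[f]=\int_0^Mf-\frac M2\big(f(0)+f(M)\big).$$
We treat the three terms of $k$ separately.

*First term.* We have $T[\varphi_s]=e(M/s)$, where $e(x)=\int_0^x\varphi-\frac x2(\varphi(0)+\varphi(x))$. Here $e(0)=e'(0)=0$ and $e''(x)=\frac12x(1-x^2)\varphi(x)$. Thus $e$ is nonnegative on $[0,1]$ and concave on $[1,2]$. Since $e(2)>0.477-0.453>0$, it is nonnegative on $[0,2]$. Finally $M/s\le4/(3t)<2$, so $T[\varphi_s]\ge0$.

*Second term.* Since $s<1$, the function $\varphi_s(1+y)$ is convex for $y\ge0$. Hence $T[\varphi_s(1+\cdot)]\le0$.

*Third term.* Put $c=1-M/2$ and
$$f(y)=\varphi_s(c+y)+\varphi_s(c-y)=2\varphi_s(c)\,e^{-y^2/(2s^2)}\cosh(cy/s^2).$$
This function is nondecreasing on $[0,M/2]$ if $c\tanh(cy/s^2)\ge y$ there. By concavity of $\tanh$ it is enough to check $y=M/2$, where the condition reads $cM/s^2\ge\ln\frac1{1-M}$. The trapezoid bound for the convex function $1/x$ gives
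$$\ln\frac1{1-M}\le\frac M2\Big(1+\frac1{1-M}\Big)=\frac{cM}{1-M}.$$
Moreover $s^2=\rho(1+M)(1-M)\le1-M$, because $1.8\rho<1$. So the condition holds, and
$$\int_0^M\varphi_s(1-y)\,dy=\int_0^{M/2}f\le\frac M2f(M/2)=\frac M2\big(\varphi_s(1)+\varphi_s(1-M)\big).$$
This says that $T[\varphi_s(1-\cdot)]\le0$.

The three bounds give $T[k]\ge0$. Hence $\Phi\ge\rho$ on $[0,4/5]$.

**Case $4/5\le M<1$.** Now $s\le3t/5<1/2$, so
$$G(0,s)\ge s\,\mathbb E\min\{2,|g|\}=s\big(2\varphi(0)-2\varphi(2)+4Q(2)\big)>0.78\,s.$$
Put $d=(1-M)/s=t^{-1}\sqrt{(1-M)/(1+M)}\le1/(3t)<0.463$. From $\psi(x)\ge1-(1-x)_+$ we get $G(M,s)\ge1-s\,\mathbb E(d-g)_+$.

The function $d\mapsto\mathbb E(d-g)_+$ has value $\varphi(0)$ and slope $1/2$ at zero, and its second derivative is at most $\varphi(0)$. Therefore
$$\mathbb E(d-g)_+\le\varphi(0)(1+d^2/2)+d/2<0.68.$$
It follows that $\Phi(M)-\rho\ge s\,(0.78-1.46\rho)>0$, since $\rho<0.533$. ∎

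### C Proof of Theorem 1

Write $\Sigma=Y-\boldsymbol\mu\boldsymbol\mu^T$. By (3) and $\mathbb E\boldsymbol\xi=0$,
$$\begin{aligned}\mathbb ER(\theta)&=\rho\big(R(z)+\tfrac12\|\boldsymbol\mu\|^2\big)+(1-\rho)R_0+\tfrac\rho2\operatorname{tr}\Sigma\\&=R_0+\rho\big(R(z)-R_0+\tfrac12\operatorname{tr}Y\big).\end{aligned}$$
Put $M_i=h_i(z+\boldsymbol\mu)$ and $\tau_i^2=\langle\bar{\boldsymbol x}_i,\Sigma\bar{\boldsymbol x}_i\rangle$. The last constraint of (4) says that $r_i^2\le M_i^2+\tau_i^2$. By Lemma 2,
$$\mathbb E\,\psi(h_i(\theta))=(1-\rho)G(h_i(\theta_0),t\tau_i)+\rho G(M_i,t\tau_i)\ge\rho r_i.$$
Summing gives $\mathbb E\operatorname{Gain}(\theta)\ge\rho S$, and hence $\rho\operatorname{SDP}(z)\le\Gamma$.

For the other bound, take $\boldsymbol\mu=\boldsymbol v$, $Y=\boldsymbol v\boldsymbol v^T$ and $r_i=\psi(h_i(z+\boldsymbol v))$. This solution is feasible and has value $\operatorname{Gain}(z+\boldsymbol v)$. ∎

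### D Proofs of Lemma 3 and Theorem 2

**Construction of the list.** A solution of (1) at an optimal vertex $\boldsymbol p$ maximizes the gain. So there is a maximizer $z^*+\boldsymbol v^*$ of polynomial bit length. Hence, for an a priori bound $B=L^{O(1)}$, each number $|h_i(z^*)-\kappa|$ with $\kappa\in\{-1,0,1\}$ is zero or lies in $[2^{-B},2^B]$.

Let $\delta=\eta^{1+2/\eta}$. Take the grid consisting of the points
$$\kappa\quad\text{and}\quad\kappa\pm2^k(1+j\delta),\qquad\kappa\in\{-1,0,1\},\quad|k|\le B,\quad0\le j\le1/\delta,$$
with $j$ and $k$ integers. For each $i\in U$ and each grid point $x$, draw the hyperplane $h_i(z)=x$ in $\mathcal Z$. This arrangement has $(uB/\delta)^{O(l+1)}$ faces of all dimensions. They can be enumerated within the stated time by inserting the hyperplanes one at a time and using linear programming.

On the closure of a face no $h_i$ changes sign. Maximizing the gain there is thus a convex quadratic program, with value at most $C_2u$. Put one maximizer for each face in $\mathcal C$.

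**The orthogonal part is comparable to $\Gamma$.** Let $I(a,\zeta)=\psi(a+\zeta)-\psi(a)$. Then $|I(a,\zeta)|\le\psi(\zeta)$, and by (3),
$$\operatorname{Gain}(z+\boldsymbol v)=\operatorname{Gain}(z)+C_2\sum_{i\in U}I\big(h_i(z),\langle\boldsymbol v,\bar{\boldsymbol x}_i\rangle\big)-\tfrac12\|\boldsymbol v\|^2.\tag{6}$$
Put $\zeta_i=\langle\boldsymbol v^*,\bar{\boldsymbol x}_i\rangle$ and $Z=C_2\sum_i\psi(\zeta_i)$. Comparing $z^*+\boldsymbol v^*$ with $z^*$ in (6) gives $\frac12\|\boldsymbol v^*\|^2\le Z$. By subadditivity,
$$2\Gamma\ge\operatorname{Gain}(\theta_0+\boldsymbol v^*/2)+\operatorname{Gain}(\theta_0-\boldsymbol v^*/2)\ge Z-\tfrac14\|\boldsymbol v^*\|^2\ge Z/2.$$
Thus $Z\le4\Gamma$.

**The loss on one sample.** Let $\bar z\in\mathcal C$ be the entry for the face containing $z^*$, so that $\operatorname{Gain}(\bar z)\ge\operatorname{Gain}(z^*)$. Fix $i$ and write $a=h_i(z^*)$, $\bar a=h_i(\bar z)$ and $\zeta=\zeta_i$. Let $D$ be the distance from $a$ to $\{-1,0,1\}$. The grid ensures that $|\bar a-a|\le\delta D$.

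For $\lambda\in[0,1]$, the loss $\Delta_i=I(a,\zeta)-I(\bar a,\lambda\zeta)$ satisfies
$$\Delta_i\le2\psi(\zeta),\qquad\Delta_i\le(4\delta+1-\lambda)|\zeta|,\qquad\Delta_i\le\delta+\mathbf 1\{|\bar a+\lambda\zeta|<1\}.\tag{7}$$

The first bound follows from $|I(a,\zeta)|\le\psi(\zeta)$.

For the second, note that $\psi$ is affine on $[a-D,a+D]$. So $I(a,\zeta)=I(\bar a,\zeta)$ when $|\zeta|\le D/2$. Otherwise the two differ by at most $2\delta D\le4\delta|\zeta|$. Replacing $\zeta$ by $\lambda\zeta$ costs at most a further $(1-\lambda)|\zeta|$.

For the third, it suffices to show $|\psi(a)-\psi(\bar a)|\le\delta$. If $|a|\le1$, this follows from $D\le1$. If $|a|>1$, both values equal $1$.

**Choosing $\lambda$.** The intervals $(\eta^{-2j},\eta^{-2j-2}]$, for $0\le j<1/\eta$, are disjoint. So for some $K=\eta^{-2j}$, the samples with $K<|\zeta_i|\le K/\eta^2$ contribute at most $\eta Z$ to $Z$. Note that $K\ge1$ and $\delta K\le\eta$. Draw $\lambda$ uniformly from $[1-\eta/K,1]$ and apply (7).

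- If $|\zeta_i|\le K$, then $|\zeta_i|\le K\psi(\zeta_i)$, and the second bound gives $\Delta_i\le5\eta\,\psi(\zeta_i)$.
- If $|\zeta_i|>K/\eta^2$, then $\bar a+\lambda\zeta_i$ is uniform on an interval longer than $1/\eta$. The third bound gives $\mathbb E\Delta_i\le3\eta=3\eta\,\psi(\zeta_i)$.
- By the first bound, the remaining samples contribute at most $2\eta Z$ to $C_2\sum_i\Delta_i$.

Since $\|\lambda\boldsymbol v^*\|\le\|\boldsymbol v^*\|$, equation (6) gives
$$\mathbb E\operatorname{Gain}(\bar z+\lambda\boldsymbol v^*)\ge\Gamma-7\eta Z\ge(1-28\eta)\Gamma.$$
This proves Lemma 3. ∎

**Proof of Theorem 2.** If $\Gamma=0$, then all unlabeled outputs of $\theta_0$ vanish, and $\mathcal F$ is constant by Lemma 1. Otherwise $\Gamma\ge2^{-L^{O(1)}}$.

Adding the constraint $\operatorname{tr}Y\le2C_2u$ does not change the optimum of (4), as comparison with $Y=0$ shows. The ellipsoid method then finds a feasible solution within $2^{-L^{O(1)}}$ of optimal in polynomial time (Grötschel, Lovász, and Schrijver 1988). With polynomially many bits, the errors from this step and from Gaussian sampling total at most $\varepsilon\Gamma/4$.

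By Lemma 3 and Theorem 1, each sampled classifier has expected gain at least $(\rho-\varepsilon/2)\Gamma$. Its labeling therefore has expected height at least $\rho-\varepsilon/2$. Heights lie in $[0,1]$, so each trial reaches $\rho-\varepsilon$ with probability at least $\varepsilon/2$. All trials fail with probability at most $e^{-5}<0.01$.

For the deterministic statement, the minimax theorem gives
$$\mathcal F_*=-\min_\theta\Big\{R(\theta)+C_2\sum_{i\in U}(1+|h_i|)\Big\},$$
which is a convex quadratic program. If $S$ is the value kept in step 3, output $\mathcal F_0-\mathcal F_*+\rho'\max\{S,0\}$, where $\rho'\in[\rho-\varepsilon/2,\rho]$ is rational. The required bounds follow from Lemma 1, Lemma 3 and Theorem 1. ∎

### E Proofs of Theorems 3 and 4

We first use labeled samples to pin the bias.

**Lemma 4** *Given rational vectors $\boldsymbol x_1,\dots,\boldsymbol x_u,\boldsymbol f_1,\dots,\boldsymbol f_m$, offsets $o_j\in\{0,1\}$ and a rational $C_2>0$, there is a linear-kernel instance with $\mathcal F_*=\mathcal F_0$ and*
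$$\mathcal F^*-\mathcal F_*=\max_{\boldsymbol w}\Big\{C_2\sum_i\psi(\langle\boldsymbol w,\boldsymbol x_i\rangle)-\sum_j(\langle\boldsymbol w,\boldsymbol f_j\rangle-o_j)_+-\tfrac12\|\boldsymbol w\|^2\Big\}.\tag{8}$$
*It has $u$ unlabeled samples and $O(1+m+C_2u)$ labeled ones. If $m=0$, the number of labeled samples can be any $l\ge2$.*

*Proof.* Let $\Lambda$ be the least perfect square with $\Lambda\ge3m+C_2u$. Add one coordinate, with weight $w_0$, and put $y=w_0/\sqrt\Lambda$. The samples are:

- the unlabeled points $(0,\boldsymbol x_i)$;
- the points $((1+o_j)/\sqrt\Lambda,-\boldsymbol f_j)$, with label $+1$;
- two anchors $(\pm1/\sqrt\Lambda,\boldsymbol 0)$, with labels $\pm1$.

If $m=0$, take $C_1=2\Lambda$. Otherwise take $C_1=1$ and $2\Lambda$ copies of each anchor.

With $e=y-1$, the anchors and the new coordinate contribute to $R$ the amount
$$\begin{aligned}\tfrac\Lambda2y^2+2\Lambda\big[(-e-b)_++(-e+b)_+\big]&\ge\tfrac\Lambda2+\Lambda e+2\Lambda(|b|-e)_+\\&\ge\tfrac\Lambda2+\Lambda\max\{|b|,|e|\},\end{aligned}$$
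with equality at $e=b=0$. Further copies of an anchor preserve both the bound and the equality case.

So $e=b=0$, $\boldsymbol w=\boldsymbol0$ minimizes $R$, and Lemma 1 gives $\mathcal F_*=\mathcal F_0$ and $\mathcal F^*-\mathcal F_*=\Gamma$. Resetting $e$ and $b$ to zero changes the other terms of the gain by at most $(3m+C_2u)\max\{|b|,|e|\}$. Hence it never lowers the gain. At $e=b=0$, the gain is the expression in (8). ∎

**Smooth Label Cover.** An instance is a regular graph $(\mathcal V,\mathcal E)$ with a map $\pi_{e\nu}:[k]\to[k']$ for each edge $e$ and each endpoint $\nu$ of $e$. An assignment of labels in $[k]$ satisfies an edge if the labels of its endpoints have the same image.

We use the following theorem of (Guruswami et al. 2016), as stated in (Briët, Regev, and Saket 2017, Theorem 2.1). For all $\zeta,\gamma>0$ there are constants $k,k'$, and a constant $T$ depending only on $\zeta$, such that it is NP-hard to distinguish fully satisfiable instances from those in which every assignment satisfies less than a $\zeta$ fraction of the edges. The instances have three further properties:

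- every fiber of every $\pi_{e\nu}$ has at most $T$ elements;
- for each vertex $\nu$, any two distinct labels have the same image on at most a $\gamma$ fraction of the edges at $\nu$;
- a set of $x|\mathcal V|$ vertices induces at least $x^2|\mathcal E|/2$ edges.

The next lemma is implicit in Section 3.3 of (Briët, Regev, and Saket 2017). We repeat their decoding argument in the form we need.

**Lemma 5** *For each $\eta\in(0,\frac12]$ there is a $k$ such that, given a rational subspace $\mathcal L\subseteq(\mathbb R^k)^{\mathcal V}$, it is NP-hard to distinguish the following cases.*

*Yes: some $\boldsymbol a\in\mathcal L$ has every block $\boldsymbol a_\nu$ equal to a standard basis vector.*

*No: every $\boldsymbol a\in\mathcal L$ has fewer than $\eta|\mathcal V|$ peaked blocks. A block is peaked if $\|\boldsymbol a_\nu\|_2\le1/\eta$ and $\|\boldsymbol a_\nu\|_\infty\ge\eta$.*

*Proof.* Take $\zeta=\eta^{10}/64$, and then take $\gamma$ with $\gamma(16T^2/\eta^4)^2\le\eta^2/4$. Define $\mathcal L$ by requiring that, for every edge and every element of $[k']$, the two endpoint blocks have equal sums over the fibers of that element. A satisfying assignment gives the Yes case.

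Suppose that $\boldsymbol a\in\mathcal L$ has at least $\eta|\mathcal V|$ peaked blocks. For each of them put
$$P_\nu=\{j:|a_\nu(j)|\ge\eta/2\},\qquad P'_\nu=\{j:|a_\nu(j)|\ge\eta/(4T)\}.$$
Then $|P_\nu|\le4/\eta^4$ and $|P'_\nu|\le16T^2/\eta^4$. By a union bound, $\pi_{e\nu}$ fails to be injective on $P'_\nu$ for at most an $\eta^2/8$ fraction of the edges at $\nu$. So at least $\eta^2|\mathcal E|/4$ edges join two peaked blocks and are injective in this sense at both ends.

Take such an edge $\nu\nu'$ and a coordinate $j$ with $|a_\nu(j)|\ge\eta$. The sum over the fiber containing $j$ has absolute value at least $3\eta/4$. The matching fiber at $\nu'$ has the same sum and contains at most one element of $P'_{\nu'}$. It therefore contains an element of $P_{\nu'}$.

Now label each peaked vertex independently and uniformly from $P_\nu$. Each such edge is satisfied with probability at least $\eta^8/16$. So some assignment satisfies at least a $\zeta$ fraction of all edges. ∎

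**Proof of Theorem 3.** For $\beta>0$ let
$$\Psi(\beta)=\max_{r\ge0}\{A(r)-\beta r^2/2\}\ge0,$$
and put $\beta_*=A'(t)/t$. Concavity gives $0<A'(t)\le A(t)/t=t$, so $0<\beta_*\le1$. The concave function $A(r)-\beta_*r^2/2$ is stationary at $r=t$. Hence
$$\Psi(\beta_*)=A(t)-\beta_*t^2/2=\rho\,(1-\beta_*/2).$$
As $\Psi$ is continuous, we can fix a rational $\beta\in(0,1]$ with $\Psi(\beta)<(\rho+\varepsilon/2)(1-\beta/2)$.

Take $\mathcal L$ from Lemma 5, with $\eta$ to be chosen. For $\nu\in\mathcal V$ and $\boldsymbol\sigma\in\{-1,1\}^k$, consider the vector that equals $\boldsymbol\sigma$ in block $\nu$ and zero elsewhere. Let $\boldsymbol x_{\nu,\boldsymbol\sigma}$ be its orthogonal projection on $\mathcal L$. Apply Lemma 4 to these vectors, with $m=0$ and $C_2=2^{-k}/\beta$.

Projecting $\boldsymbol w$ on $\mathcal L$ preserves the inner products in (8) and does not increase the norm. Therefore
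$$\mathcal F^*-\mathcal F_*=\frac1\beta\max_{\boldsymbol a\in\mathcal L}\sum_\nu f(\boldsymbol a_\nu),\qquad f(\boldsymbol a_\nu)=\mathbb E_{\boldsymbol\sigma}\psi(\langle\boldsymbol a_\nu,\boldsymbol\sigma\rangle)-\frac\beta2\|\boldsymbol a_\nu\|_2^2.$$
In the Yes case this is at least $c:=|\mathcal V|(1-\beta/2)/\beta$.

For the No case we use the mean central limit theorem (see Goldstein 2010). There is an absolute constant $K_0$ such that, for every $1$-Lipschitz function $\chi$ and every nonzero $\boldsymbol d\in\mathbb R^k$,
$$\big|\mathbb E\chi(\langle\boldsymbol d,\boldsymbol\sigma\rangle)-\mathbb E\chi(\|\boldsymbol d\|_2\,g)\big|\le K_0\frac{\sum_j|d_j|^3}{\|\boldsymbol d\|_2^2}\le K_0\|\boldsymbol d\|_\infty.$$
Assume $\eta^2\le\beta/2$. Every block is of one of three kinds.

- If $\|\boldsymbol a_\nu\|_\infty<\eta$, then $f(\boldsymbol a_\nu)\le\Psi(\beta)+K_0\eta$.
- If $\|\boldsymbol a_\nu\|_2>1/\eta$, then $f(\boldsymbol a_\nu)\le0$.
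- Otherwise the block is peaked, and $f(\boldsymbol a_\nu)\le1$.

So the range is at most $|\mathcal V|\big(\Psi(\beta)+(K_0+1)\eta\big)/\beta$. This is less than $(\rho+\varepsilon)c$ for a small enough constant $\eta$.

Finally, a point $\boldsymbol p$ of height at least $\rho+\varepsilon$ satisfies $\mathcal F(\boldsymbol p)-\mathcal F_0\ge(\rho+\varepsilon)c$ exactly in the Yes case. This inequality can be checked in polynomial time. ∎

**Proof of Theorem 4.** Replacing each unlabeled sample by $r$ copies and dividing $C_2$ by $r$ changes neither (8) nor the labeled samples. The condition $l\le n^\delta$ can thus be met by polynomial padding.

(1) We reduce from deciding whether a graph has a cut with at least $K\ge1$ edges. Use a coordinate $w_\nu$ for each vertex and one further coordinate $s$. With $C_2=1$ and zero offsets, Lemma 4 gives an instance whose range is the maximum of
$$\sum_{\nu\nu'\in\mathcal E}\psi(w_\nu-w_{\nu'})-(2K-1)\Big[s_++\sum_\nu\big((w_\nu-s)_++(-w_\nu-s)_+\big)\Big]-\frac{\|\boldsymbol w\|^2+s^2}2.$$
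The bracket is at least $\|\boldsymbol w\|_\infty$. The convex function $\sum|w_\nu-w_{\nu'}|$ is maximized over a cube at a vertex, so the first sum is at most $2\|\boldsymbol w\|_\infty$ times the size of a maximum cut. If every cut has fewer than $K$ edges, the range is therefore zero.

Otherwise set $w_\nu=\pm x$ along a cut with at least $K$ edges, and $s=x$. For small $x>0$ the value is at least $x-O(x^2)>0$. So $\mathcal F$ is non-constant exactly when the cut exists. Given a point of positive height, we decide this by testing $\mathcal F(\boldsymbol p)>\mathcal F_0$.

(2) Use the vectors $\boldsymbol x_{\nu,\boldsymbol\sigma}$ from the proof of Theorem 3, with $C_2=2^{-k}$, so that $C_2u=|\mathcal V|$. Use the same vectors as the $\boldsymbol f_j$, with offsets $1$. As before, the maximum in (8) can be taken over $\boldsymbol a\in\mathcal L$. A standard basis block contributes $1/2$, so the range is at least $|\mathcal V|/2$ in the Yes case.

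In general, a block contributes at most $\min\{1,\|\boldsymbol a_\nu\|_2\}-(\|\boldsymbol a_\nu\|_1-1)_+$. This is negative if $\|\boldsymbol a_\nu\|_1>2$. Any other block is either peaked or satisfies $\|\boldsymbol a_\nu\|_2^2\le\|\boldsymbol a_\nu\|_1\|\boldsymbol a_\nu\|_\infty\le2\eta$. In the No case the range is thus at most $(\eta+\sqrt{2\eta})|\mathcal V|$, which is at most $\varepsilon C_2u$ for small $\eta$. ∎
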